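# Identification and Maximum Likelihood Estimation under Asynchronously Observed States

Claude

*Autonomous unpublished manuscript*

**Abstract**

The large sample theory for Markov models with occasionally observed states relies on dates at which all state variables are seen together. We ask what can be learned when there is no such date. For a nonsingular transition matrix on a finite state space with $N$ points, we give three answers. First, an arithmetic condition on the observation dates is necessary and sufficient for identifying every such model, and it can hold when only one variable is seen per period. Second, identification takes of order $N^{1-1/\rho}$ consecutive periods in the worst case, where $\rho$ is the fractional cover number of the groups of variables that can be seen together. Third, when $k$ out of $d$ variables with $n$ values each are seen per period, the logarithm of the sample size needed to estimate polynomially conditioned models is of exact order $n^{d-k}\log n$, and maximum likelihood attains this order. For continuous states, identification can fail under every pattern without complete observations.

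**Keywords:** occasional state observations, asynchronous data, identification, maximum likelihood estimation, minimax bounds

## 1 Introduction

The state variables of a dynamic model are often recorded at different times, for instance because a survey rotates its questions or because several data sources are merged. We call the state *asynchronously observed* if each variable is seen from time to time but all of them are never seen at once. Gilch, Reich and Wilms (2024) formulate the likelihood of a Markov model for arbitrary observation patterns, including these. Their asymptotic theory, however, requires complete observations at bounded distances, and it takes identification as given. This leaves two issues open. First, without complete observations, the data contain no direct information on the joint distribution of the variables, so it is unclear which patterns identify the model. Second, even an identified model may require long windows and very large samples.

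Identification of functions of finite Markov chains goes back to Blackwell and Koopmans (1957), Gilbert (1959) and Ito et al. (1992). With $N$ states, windows of length of order $N$ determine the observed process, and its minimal linear representation is unique up to a change of basis. Allman et al. (2009) and Huang et al. (2016) obtain much shorter windows for generic hidden Markov models (HMMs). In econometrics, Kasahara and Shimotsu (2009) and Hu and Shum (2012) need only a few periods, under rank or injectivity conditions that link the observed to the latent variables. Anderson et al. (2016) and Tank et al. (2019) treat linear autoregressions observed at mixed frequencies.

The result closest to ours is due to Alexandrovich et al. (2016). They identify an ergodic HMM with a nonsingular transition matrix and distinct emission laws from $2N+1$ consecutive periods. This covers asynchronous data when the observed variables are drawn independently in each period. On sample size, Sharan et al. (2017) prove superpolynomial lower bounds for certain HMMs with random emission laws. Shi et al. (2023) prove a lower bound, exponential in the planning horizon, for control problems in which part of the state can be queried.

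We add three results to this literature. Theorem 1 characterizes the identifying patterns among all recurrent ones, including deterministic patterns for which the data do not form a time-homogeneous HMM. Theorem 2 replaces the window $2N+1$ by a sublinear one and finds the exact exponent for every design. Theorems 3 and 4 give upper and lower bounds on the estimation error whose exponents match up to a constant factor. None of these results assumes genericity. We work with finite state spaces because the analogous identification statement is false for continuous ones (Proposition 1).

Our proofs use the classical change-of-basis argument, and the analysis of the estimator uses tests and nets as in Le Cam (1973), with tests built from block frequencies as in Douc et al. (2011). The new ingredient is an isoperimetric inequality for the information gained in one period, together with a numerically stable version of it. The idea of treating dimension inequalities of Loomis–Whitney type through orderings and through entropy is taken from Gromov (2008, 2013).

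Section 2 sets up the model. Section 3 treats identification and Section 4 estimation. The proofs are in the appendix.

## 2 Markov models with asynchronously observed states

### 2.1 A simplified model with two state variables

Let $(x_t,y_t)$ be a stationary Markov chain with $N$ states and transition matrix $P$, and suppose that one of the two variables is seen in each period. If the states are independent over time, the data reveal the two marginal laws and nothing else. Some serial dependence is therefore needed.

If $P$ is nonsingular, the Cayley–Hamilton theorem gives $\mathrm{Id}=\sum_{j=1}^N c_jP^j$, and hence

$$\mathbb E[f(x_t)g(y_t)]=\sum_{j=1}^N c_j\,\mathbb E[f(x_t)g(y_{t+j})].$$

The missing contemporaneous moments are thus combinations of lagged ones. But the coefficients are unknown and possibly huge, and the pattern may not supply the required lags. For example, let $x_t$ and $y_t$ be independent binary chains that switch with probability $p$, with $x_t$ seen at odd dates and $y_t$ at even dates. Then $p$ and $1-p$ generate the same data.

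### 2.2 The likelihood in the general model

Let $\tau=\{1,\dots,d\}$ with $d\ge2$, and let $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_d$ with $2\le|\mathcal S_i|<\infty$. Put $N=|\mathcal S|$, so that $N\ge2^d$. For $I\subseteq\tau$, we write $w_I\in\mathcal S_I$ for the corresponding sub-vector of $w\in\mathcal S$.

The process $\{W_t\}_{t\ge1}$ is a stationary Markov chain on $\mathcal S$ with transition matrix $P$ and stationary row vector $\pi$. An *observation pattern* is a sequence of sets $\tau_t\subseteq\tau$, either fixed or independent of the chain. At date $t$ we see $\tau_t$ and $W_{t,\tau_t}$.

A *record* is a pair $a=(I,b)$ with $I\subseteq\tau$ and $b\in\mathcal S_I$. Let $D_a$ be the diagonal matrix with entries $1\{w_I=b\}$, so that $\sum_bD_{(I,b)}=\mathrm{Id}$. The likelihood of the records $a_1,\dots,a_T$ is

$$L(P\mid a_1,\dots,a_T)=\pi D_{a_1}PD_{a_2}\cdots PD_{a_T}\mathbf 1. \tag{1}$$

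**Assumption B1.** *The matrix $P$ is irreducible and nonsingular.*

A pattern *identifies* $P$ if every stationary chain $(\pi',P')$ on $\mathcal S$ that gives the data the same law has $P'=P$. The competitor $P'$ need not satisfy B1.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $s_N(\cdot)$ is the $N$th largest singular value. The positive constants $c,C$ depend only on $d$ and may change from line to line.

## 3 Identification without complete observations

### 3.1 Conditions on the observation pattern

In a single time series, a configuration of dates must recur for its law to be estimable.

**Assumption B2.** *(Recurrence) For every $n$ there is a return time $m\ge1$ such that $\tau_{t+m}=\tau_t$ for all $t\le n$.*

Call a residue class modulo $m$ *complete* if every variable is observed at some date in that class. Different variables may be observed at different dates.

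**Theorem 1.** *For a pattern satisfying B2, the following are equivalent.*

*(i) The pattern identifies every $P$ satisfying B1, on every finite state space with $d$ components.*

*(ii) For every $m\ge2$, at least two residue classes modulo $m$ are complete.*

*Proof.* Appendix A.2.1. □

For irrational $\alpha$, the rule $\tau_t=\{1+\lfloor d\,(t\alpha\bmod1)\rfloor\}$ is recurrent and makes every class complete. It therefore identifies the full joint dynamics from one variable per period. In contrast, observing $y_t$ always and $x_t$ in every third period violates (ii). Complete observations at bounded distances are thus neither necessary nor sufficient for (i).

A periodic pattern without complete observations always violates (ii). For such patterns, the usual restriction against aliasing restores identification.

**Corollary 1.** *Let the pattern have period $m$ and observe every variable. Let $P$ satisfy B1, and let all eigenvalues of $P$ and $P'$ lie in $\{z\ne0:|\arg z|<\pi/m\}$. If the two chains give the data the same law, then $P'=P$.*

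*Proof.* Appendix A.2.1. □

### 3.2 The number of periods needed for identification

A *design* is a family $\mathcal F$ of proper subsets of $\tau$ whose union is $\tau$. It lists the groups of variables that can be seen together. Let $\mathcal A$ be the set of records with index set in $\mathcal F$, and define

$$\gamma_h(P,P')=\max_{a_1,\dots,a_h\in\mathcal A}\big|L(P\mid a_1,\dots,a_h)-L(P'\mid a_1,\dots,a_h)\big|.$$

The *horizon* $H(\mathcal S,\mathcal F)$ is the least $h$ such that $\gamma_h(P,P')=0$ implies $P'=P$ whenever $P$ satisfies B1. If complete observations were allowed, two periods would suffice.

The *fractional cover number* of the design is

$$\rho=\min\Big\{\sum_{I\in\mathcal F}x_I:\ x_I\ge0,\ \sum_{I\ni i}x_I\ge1\text{ for all }i\in\tau\Big\}.$$

The design $\mathcal F_k$ of all $k$-element subsets, $1\le k<d$, has $\rho=d/k$.

**Theorem 2.** *For every design and every finite state space,*

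$$H(\mathcal S,\mathcal F)\le 2d\,N^{1-1/\rho}+3 .$$

*For every design, there are arbitrarily large state spaces with $H(\mathcal S,\mathcal F)>4^{-d}N^{1-1/\rho}$. For $\mathcal S=\{1,\dots,n\}^d$,*

$$\binom dk^{-1}n^{d-k}<H(\mathcal S,\mathcal F_k)\le2d\,n^{d-k}+3 .$$

*Proof.* Appendix A.2.2. □

With three variables seen one at a time, the worst-case horizon is of order $N^{2/3}$. It is of order $N^{1/2}$ if the first variable is always seen together with one of the others, and of order $N^{1/3}$ if all three pairs can be seen.

### 3.3 Continuous state variables

The horizon diverges with $N$, and in the limit identification can be lost. This happens even under injectivity, the standard analogue of nonsingularity.

**Proposition 1.** *There are two different transition densities on $[0,1]^d$ with the following properties. Both take values in $[1/2,3/2]$ and leave the uniform law invariant. Their transition operators on $L^2$, and the adjoints of these, are injective. They give the data the same law under every pattern with $\tau_t\ne\tau$ for all $t$.*

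*Proof.* Appendix A.2.3. □

## 4 Accuracy of the maximum likelihood estimator

### 4.1 An upper bound

For $0<\sigma\le1/N$, let $\Theta_\sigma$ be the compact set of transition matrices whose entries and singular values are all at least $\sigma$. Let $\hat P_T$ maximize (1) over $\Theta_\sigma$.

**Theorem 3.** *Let the sets $\tau_t$ be independent and uniform on $\mathcal F_k$. For every $P\in\Theta_\sigma$ and $T\ge2$, with probability at least $1-1/T$,*

$$\|\hat P_T-P\|\le\sigma^{-CN^{1-k/d}}\sqrt{\frac{\log T}{T}} .$$

*Proof.* Appendix A.2.4. □

### 4.2 A matching lower bound

Up to the logarithm, Theorem 3 gives the parametric rate, but with a very large constant. Neither another estimator nor another pattern in $\mathcal F_k$ avoids this.

**Theorem 4.** *Let $\mathcal S=\{1,\dots,n\}^d$ with $n\ge3$, let $\sigma\le N^{-3}$, and put $c=2^{-d}/6$. For every $T$, every pattern with values in $\mathcal F_k$ and every estimator $\tilde P_T$, there is a $P\in\Theta_\sigma$ under which, with probability at least $1/4$,*

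$$\|\tilde P_T-P\|\ge\frac\sigma2\min\Big\{1,\ \frac{\sigma^{-cN^{1-k/d}}}{\sqrt T}\Big\}.$$

*Proof.* Appendix A.2.5. □

Take $\sigma=N^{-3}$, and let $T^*$ be the least sample size at which some estimator has error below $\sigma/2$ with probability $0.9$ throughout $\Theta_\sigma$. For fixed $k<d$, the two theorems give

$$\log T^*\asymp n^{d-k}\log n,$$

and maximum likelihood attains this order. With complete data, transition counts need only polynomially many periods. Leaving out a single variable in each period therefore makes the worst-case sample size exponential.

These are worst-case statements, and a tightly parametrized model may be much easier to estimate. We do not determine the constant in the exponent, and we prove matching error bounds only for the designs $\mathcal F_k$.

## A Appendix

### A.1 Projection and entropy inequalities

We use two published inequalities. The first is Shearer's inequality (Chung et al., 1986) in its fractional form (Friedgut and Kahn, 1998).

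**Lemma 1.** *Let $\Delta\subseteq\mathcal S$ be nonempty and put $\Delta_I=\{w_I:w\in\Delta\}$. If $x_I\ge0$ and $\sum_{I\ni i}x_I\ge1$ for all $i$, then $|\Delta|\le\prod_I|\Delta_I|^{x_I}$.*

The second is strong subadditivity of the von Neumann entropy (Lieb and Ruskai, 1973).

**Lemma 2.** *Let $\omega$ be a positive semidefinite matrix of trace one on $\bigotimes_{i\in J}\mathbb R^{\mathcal S_i}$. For $I\subseteq J$, let $\omega_I$ be its partial trace over the factors outside $I$, and put $\operatorname{Ent}(I)=-\operatorname{tr}(\omega_I\log\omega_I)$. Then*

$$\operatorname{Ent}(I\cup I')+\operatorname{Ent}(I\cap I')\le\operatorname{Ent}(I)+\operatorname{Ent}(I').$$

Taking $I=J\setminus\{i\}$ and $I'=\{i'\in J:i'\le i\}$, and summing over $i\in J$, gives

$$(|J|-1)\operatorname{Ent}(J)\le\sum_{i\in J}\operatorname{Ent}(J\setminus\{i\}). \tag{2}$$

### A.2 Proofs of the main results

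#### A.2.1 Proofs of Theorem 1 and Corollary 1

Steps 1–4 show that (ii) implies (i). In these steps, $a_t$ ranges over the records with index set $\tau_t$.

**Step 1: Return times.** Fix $n$. Choose $m_1,m_2,\dots$ so that $m_{j+1}$ is a return time of the first $n+m_1+\dots+m_j$ dates. Then every sum $m_i+\dots+m_j$ is a return time of the first $n$ dates. For given $m$, infinitely many partial sums are congruent modulo $m$, so there are arbitrarily large return times divisible by $m$. Hence a complete class remains complete when finitely many dates are removed.

Sums of the matrices $D_{a_t}$, with $t$ in a complete class, give every $D_{(\{i\},b)}$. The matrices $D_{a_t}$ of such a class therefore generate the algebra of all diagonal matrices.

**Step 2: Future records span the space.** Let $\mathcal R_t$ be the span of the columns

$$\mathbf r=D_{a_t}P\cdots PD_{a_u}\mathbf 1,\qquad u\ge t. \tag{3}$$

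It contains $\mathbf 1$ and is invariant under each $D_{a_t}$. Summing over $a_t$ gives $\mathcal R_t\supseteq P\mathcal R_{t+1}$, so $\dim\mathcal R_t$ is nonincreasing.

Finitely many columns span $\mathcal R_1$. By Step 1, $\mathcal R_{1+m}\supseteq\mathcal R_1$ for arbitrarily large $m$. The dimension is therefore constant, $\mathcal R_{t+1}=P^{-1}\mathcal R_t$, and the sequence has some period $m\ge2$. On a complete class modulo $m$, the space $\mathcal R_t$ contains $\mathbf 1$ and is invariant under all diagonal matrices. Thus $\mathcal R_t=\mathbb R^{\mathcal S}$ on this class, and hence for all $t$.

**Step 3: Past records span the space.** Let $\mathcal L_t$ be the span of the rows $\pi D_{a_1}P\cdots PD_{a_t}$. It contains $\pi$, is invariant under each $D_{a_t}$, and satisfies $\mathcal L_{t+1}\supseteq\mathcal L_tP$. Its dimension is therefore constant from some date $t_0$ on, and then $\mathcal L_{t+1}=\mathcal L_tP$.

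Let $m\ge2$ be a return time of the first $t_0$ dates. Summing out the first $m$ records and using $\pi P=\pi$ gives $\mathcal L_{t_0+m}\supseteq\mathcal L_{t_0}$. So the sequence has period $m$ from $t_0$ on. Since $\pi$ has positive entries, a complete class shows as before that $\mathcal L_t=\mathbb R^{\mathcal S}$ for $t\ge t_0$.

**Step 4: The change of basis is trivial.** Let $(\pi',P')$ give the data the same law, and fix $t>t_0$. Consider the rows $\mathbf l=\pi D_{a_1}P\cdots D_{a_{t-1}}P$, the columns (3), and their primed versions. We have $\mathbf l\mathbf r=\mathbf l'\mathbf r'$, and this array has rank $N$ by Steps 2 and 3. Hence the primed rows and columns also span, and the columns $\mathbf r$ satisfy the same linear relations as the columns $\mathbf r'$. There is thus a unique invertible matrix $G_t$ with $G_t\mathbf r=\mathbf r'$ for all columns (3). It satisfies

$$G_t\mathbf 1=\mathbf 1,\qquad G_tD_{a_t}=D_{a_t}G_t,\qquad G_tP=P'G_{t+1}.$$

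The first and third identities follow by summing over $a_t$. The second holds because $D_{a_t}$ either fixes both $\mathbf r$ and $\mathbf r'$ or annihilates both.

In particular, $P'$ is invertible, and $(G_t)$ is an orbit of the bijection $G\mapsto P'^{-1}GP$. Finitely many columns determine $G_t$, and they recur, so the orbit is periodic. Let $m$ be its least period. Then its values on the $m$ residue classes are distinct.

On a complete class, $G_t$ commutes with all diagonal matrices and fixes $\mathbf 1$, so $G_t=\mathrm{Id}$. By (ii), $m\ge2$ is impossible. Hence $m=1$. As every variable is observed, $G_t=\mathrm{Id}$ and $P'=P$.

**Step 5: (i) implies (ii).** Suppose that for some $m\ge2$ no class is complete, except possibly that of $j_0$. For $j=1,\dots,m-1$, choose a variable $i_j$ that is never observed in the class of $j_0+j$.

Let $\mathcal S=\mathbb F_2^{m-1}\times\mathbb F_2^d$. Variable $i$ consists of the $i$th bit of the second factor and the bits $j$ of the first factor with $i_j=i$. Let $g_1,\dots,g_{m-1}$ be the unit vectors of the first factor, and put $g_0=g_m=0$. Define a linear map $M$ that is the identity on the second factor and satisfies

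$$Mg_j=g_{j+1}+g_1,\qquad 0\le j\le m-1 .$$

Its image contains $g_1=Mg_{m-1}$ and hence every $g_j$, so $M$ is invertible.

Let $W_1$ be uniform and $W_{t+1}=MW_t+\xi_{t+1}$, where all bits of the shocks are independent Bernoulli$(1/4)$ variables. The transition matrix is a permutation matrix times a tensor power of a positive nonsingular $2\times2$ matrix, so B1 holds.

Now put $W'_t=W_t+g_{(t-j_0)\bmod m}$. Then $W'_{t+1}=MW'_t+g_1+\xi_{t+1}$, so $W'$ is a stationary chain with a different transition matrix. The two processes differ only in unobserved variables, and (i) fails. □

*Proof of Corollary 1.* Hermite interpolation of the principal $m$th root on the spectra of $P^m$ and $P'^m$ gives one real polynomial $f$ with $P=f(P^m)$ and $P'=f(P'^m)$. The period $m$ is a return time of every initial block.

In Step 2, $\mathcal R_t$ is therefore invariant under $P^m$ and hence under $P$. So it does not depend on $t$. Since every variable is observed, it is the whole space. The same argument applies in Step 3. In Step 4, $G_{t+m}=G_t$ gives $G_tP^m=P'^mG_t$, and thus $G_tP=P'G_t$. So $G_t$ is constant and equals $\mathrm{Id}$. □

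#### A.2.2 Proof of Theorem 2

For $\ell\ge1$, let $R_\ell$ be the matrix with columns $D_{a_1}P\cdots PD_{a_\ell}\mathbf 1$, and let $\Lambda_\ell$ be the matrix with rows $\pi D_{a_1}P\cdots D_{a_\ell}P$. Both are indexed by $\mathcal A^\ell$, and $|\mathcal A|\le2^dN\le N^2$. With $R_0=\mathbf 1$, we have

$$R_{\ell+1}=[\,D_aPR_\ell\,]_{a\in\mathcal A}. \tag{4}$$

Let $D_\pi=\operatorname{diag}(\pi)$, and let $R^*_\ell$ be built in the same way from the time reversal $P^*=D_\pi^{-1}P^\top D_\pi$. Up to the order of the columns,

$$\Lambda_\ell^\top=P^\top D_\pi R^*_\ell. \tag{5}$$

We need three lemmas. The first is a quantitative form of Step 4 above.

**Lemma 3.** *Suppose that $s_N(P)$, $s_N(R_\ell)$ and $s_N(\Lambda_\ell)$ are at least $s$, where $0<s\le N^{-2\ell}$. Then every stationary chain $(\pi',P')$ satisfies*

$$\|P-P'\|\le s^{-C}\gamma_{2\ell+1}(P,P').$$

*Proof.* Write $\gamma=\gamma_{2\ell+1}(P,P')$ and drop the index $\ell$. The matrices $P,R,\Lambda$ and their primed versions have entries in $[0,1]$, and hence norm at most $s^{-1}$. The entries of $\Lambda R$ and $\Lambda D_aPR$ are likelihoods of $2\ell$ and $2\ell+1$ records. Each of the former is a sum of at most $N$ likelihoods of $2\ell+1$ records. Hence

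$$\|\Lambda R-\Lambda'R'\|\le s^{-2}\gamma,\qquad\|\Lambda D_aPR-\Lambda'D_aP'R'\|\le s^{-1}\gamma. \tag{6}$$

If $\gamma>s^5$, the claim is trivial. Otherwise $s_N(\Lambda'R')\ge s^2-s^3\ge s^3$, so $\Lambda'$ has a left inverse $\Lambda'^+$ of norm at most $s^{-4}$. Put $G=\Lambda'^+\Lambda$.

Write $X\approx Y$ if $\|X-Y\|\le s^{-C}\gamma$. By (6), $R'\approx GR$ and $D_aP'R'\approx GD_aPR$. Multiplying by a right inverse of $R$ of norm at most $s^{-1}$ gives $D_aP'G\approx GD_aP$. Summing over the records with a fixed index set gives $P'G\approx GP$. Combining the last two relations and multiplying by $P^{-1}$ yields $D_aG\approx GD_a$.

For $w\ne w'$, some record in $\mathcal A$ matches $w$ but not $w'$. The $(w,w')$ entry of $D_aG-GD_a$ is then $G(w,w')$. So $G$ is diagonal up to $\approx$. Summing the columns of $R$ and $R'$ that belong to one fixed sequence of index sets gives $G\mathbf 1\approx\mathbf 1$. Hence $G\approx\mathrm{Id}$ and $P'\approx P$. □

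The second lemma is the isoperimetric inequality.

**Lemma 4.** *Let $F\subseteq\mathbb R^{\mathcal S}$ be a subspace of codimension $z$ that contains $\mathbf 1$, and put $F^+=\sum_{a\in\mathcal A}D_aF$. Then $F\subseteq F^+$ and*

$$\dim F^+-\dim F\ge z^{1/\rho}.$$

*Proof.* The space $F^+$ contains the product of any $f\in F$ with any function of $w_I$, for $I\in\mathcal F$. In particular, $F\subseteq F^+$. Assume $z\ge1$.

Label $\mathcal S_i=\{0,\dots,|\mathcal S_i|-1\}$. The functions $\chi_u(w)=\prod_{i:u_i\ne0}1\{w_i=u_i\}$, $u\in\mathcal S$, form a basis of $\mathbb R^{\mathcal S}$. The *leading index* of a nonzero function is the lexicographically largest $u$ with a nonzero coefficient. By Gaussian elimination, the set $\operatorname{in}(F)$ of leading indices of elements of $F$ has $\dim F$ points.

Let $e_i$ be the $i$th unit vector. We claim that

$$u\in\operatorname{in}(F),\ \ u_i=0,\ \ b\in\mathcal S_i\setminus\{0\}\quad\Longrightarrow\quad u+be_i\in\operatorname{in}(F^+). \tag{7}$$

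To see this, multiply an element of $F$ with leading index $u$ by $1\{w_i=b\}$. This sends $\chi_u$ to $\chi_{u+be_i}$. For $u'<u$, it sends $\chi_{u'}$ to $\chi_{u'+be_i}$, to $\chi_{u'}$ or to zero, and both of these indices are smaller than $u+be_i$.

Put $\Delta=\mathcal S\setminus\operatorname{in}(F)$ and $B=\operatorname{in}(F^+)\setminus\operatorname{in}(F)$. Then $|\Delta|=z$ and $|B|=\dim F^+-\dim F$. Fix $u\in\Delta$ and $I\in\mathcal F$. Set the nonzero coordinates of $u$ outside $I$ to zero, one at a time, and let $u^*$ be the last point of this path that lies in $\Delta$.

If $u^*$ has a successor on the path, then $u^*\in B$ by (7). Otherwise $\chi_{u^*}$ is a function of $w_I$. It then lies in $F^+$ because $\mathbf 1\in F$, and again $u^*\in B$. Since $u^*_I=u_I$, we obtain $|\Delta_I|\le|B|$ for every $I\in\mathcal F$. Lemma 1 gives $z\le|B|^\rho$. □

The third lemma constructs models that remain indistinguishable for a long time. Let $V$ be the span of the vectors $D_a\mathbf 1$, $a\in\mathcal A$, and put $v=\dim V$. A tensor product of $d$ nonzero vectors with zero sum is orthogonal to $V$, so $v<N$. Put $q=\lfloor(N-1)/v\rfloor\ge1$, so that $q+1=\lceil N/v\rceil$. Let $U$ be the matrix with all entries $1/N$.

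**Lemma 5.** *There are a zero-sum unit row vector $x$ and a matrix $M$, which acts orthogonally on the zero-sum vectors and annihilates constants, with the following property. For $0\le\theta\le1/2$, the matrix*

$$Q_\theta=U+\frac1{4N}\,(M+\theta\,x^\top x)$$

*is doubly stochastic and nonsingular, has entries at least $5/(8N)$, and satisfies $\gamma_h(Q_0,Q_\theta)=0$ for all $h\le q+1$.*

*Proof.* Choose sets $\mathcal E_1\subset\dots\subset\mathcal E_q\subseteq\mathcal S$ with $|\mathcal E_j|=jv+1$. Among the row vectors supported on $\mathcal E_j$, let $Z_j$ be those with zero sum and $K_j\subseteq Z_j$ those orthogonal to $V$. Then

$$\dim Z_j=jv,\qquad\dim K_j\ge(j-1)v+1,\qquad K_jD_a\subseteq Z_j\quad(a\in\mathcal A).$$

Both sequences of spaces are nested, and $\dim Z_j\le\dim K_{j+1}$. Map an orthonormal basis of the zero-sum vectors adapted to $(Z_j)$ onto one adapted to $(K_j)$. This gives $M$ with $Z_jM\subseteq K_{j+1}$ for $j<q$. Choose a unit vector $x\in K_1$. On the zero-sum vectors, $M+\theta x^\top x$ has singular values in $[1/2,3/2]$, which proves all claims but the last.

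Expand the difference of the two likelihoods (1) as a telescoping sum, with factors $Q_\theta$ to the left of $Q_\theta-Q_0$ and factors $Q_0$ to its right. Each term contains a scalar factor

$$xD_{a_{t+1}}Q_0\cdots Q_0D_{a_h}\mathbf 1,\qquad1\le t<h.$$

Since $K_jD_a\subseteq Z_j$ and $Z_jQ_0\subseteq K_{j+1}$, the row vector in front of $\mathbf 1$ lies in $Z_{h-t}$, where $h-t\le q$. The factor is therefore zero. □

*Proof of Theorem 2.* **Step 1: Upper bound.** Put $\beta=1-1/\rho$. Every set in $\mathcal F$ has at most $d-1$ elements, so $\rho\ge d/(d-1)$ and $\beta\ge1/d$.

Let $F_j$ be the column space of $R_j$ and $z_j$ its codimension. The space $PF_j$ contains $\mathbf 1$ and has codimension $z_j$, and $F_{j+1}=(PF_j)^+$ by (4). Lemma 4 gives $z_{j+1}\le z_j-z_j^{1/\rho}$. By concavity, $z_{j+1}^\beta\le z_j^\beta-\beta$ as long as $z_j>0$.

Thus $R_\ell$ has rank $N$ for $\ell=\lceil dN^\beta\rceil$. The same holds for $R^*_\ell$, and for $\Lambda_\ell$ by (5). Lemma 3, with $s$ small enough, gives $H\le2\ell+1\le 2dN^\beta+3$.

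**Step 2: Lower bound.** Lemma 5 gives $H>q+1\ge N/v$, and $v\le\sum_{I\in\mathcal F}|\mathcal S_I|$. For $\mathcal F_k$ on $\{1,\dots,n\}^d$, this is the stated bound.

For a general design, linear programming duality provides $y_i\ge0$ with $\sum_iy_i=\rho$ and $\sum_{i\in I}y_i\le1$ for all $I\in\mathcal F$. For $\lambda\ge1$, take $|\mathcal S_i|=2\lfloor\lambda^{y_i}\rfloor$. Then $N\ge\lambda^\rho$ and $v\le4^d\lambda\le4^dN^{1/\rho}$. □

#### A.2.3 Proof of Proposition 1

Let $Z$ consist of the functions in $L^2([0,1]^d)$ that vanish outside $[0,1/2]^d$ and have integral zero. Let $K\subseteq Z$ consist of those whose integral over each single variable vanishes.

The mean-zero functions have an orthonormal basis $(\phi_j)$ of bounded functions in which $Z$ and $K$ are spanned by subfamilies. To obtain it, take the nonconstant tensor Haar functions on each of the $2^d$ dyadic cubes of side $1/2$, and complete them by $2^d-1$ step functions. Both subfamilies are infinite and have infinite complements. So some permutation $\psi$ of the indices maps the subfamily of $Z$ onto that of $K$.

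Choose $\lambda_j>0$ with $\sum_j\lambda_j\|\phi_j\|_\infty\|\phi_{\psi(j)}\|_\infty\le1/2$, and set

$$p(w,w')=1+\sum_j\lambda_j\phi_j(w)\phi_{\psi(j)}(w').$$

Obtain $p'$ by changing the sign of one $\lambda_j$ with $\phi_j\in Z$. The bounds, the invariance of the uniform law and injectivity are immediate.

Acting on densities, $p$ maps $Z$ into $K$. Multiplication by a bounded function that omits at least one variable maps $K$ into $Z$. Finally, $p'-p$ has rank one, and its factor in $w'$ lies in $K$. The telescoping argument of Lemma 5 therefore applies to windows of every length. □

#### A.2.4 Proof of Theorem 3

Lemma 4 does not control singular values, because leading coefficients can be arbitrarily small. The next lemma does so for $\mathcal F=\mathcal F_k$.

**Lemma 6.** *Let $F\subseteq\mathbb R^{\mathcal S}$ be a subspace of codimension $z$ that contains $\mathbf 1$. There is a subspace $F^\sharp\supseteq F$ with $\dim F^\sharp-\dim F\ge cz^{k/d}$ such that every $g\in F^\sharp$ can be written as*

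$$g=\sum_{a\in\mathcal A}D_af_a,\qquad f_a\in F,\qquad\Big(\sum_a\|f_a\|^2\Big)^{1/2}\le N^C\|g\|.$$

*Proof.* Put $\epsilon_j=N^{-2(d-j+1)}$ for $k\le j\le d$, and $\epsilon=\epsilon_k/N$. Let $Z=F^\perp$, and write $\Pi$ for orthogonal projections.

**Step 1: The subspace.** Define $\Phi:F^{\mathcal A}\to Z$ by $\Phi f=\Pi_Z\sum_aD_af_a$. Let $K\subseteq Z$ be spanned by the eigenvectors of $\Phi\Phi^*$ with eigenvalue at most $\epsilon^2$. Then

$$\sum_a\|\Pi_FD_ax\|^2=\|\Phi^*x\|^2\le\epsilon^2\|x\|^2\qquad(x\in K). \tag{8}$$

Put $F^\sharp=K^\perp$ and $r=z-\dim K=\dim F^\sharp-\dim F$.

For $g\in F^\sharp$, we have $\Pi_Zg=\Phi f$ with $\|f\|\le\|g\|/\epsilon$. The remainder $g'=g-\sum_aD_af_a$ lies in $F$ and has norm at most $(1+N/\epsilon)\|g\|$. Writing $g'=\sum_bD_{(I,b)}g'$ for one $I\in\mathcal F_k$ gives the required representation. It remains to show that $z\le Cr^{d/k}$.

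**Step 2: Marginal spaces.** For $J\subseteq\tau$ with $|J|\ge k$, let $E_J:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S_J}$ sum out the other variables. Its norm is at most $\sqrt N$. Let $Z_J$ be spanned by the left singular vectors of $E_J|_Z$ with singular value greater than $\epsilon_{|J|}$. Define $K_J$ in the same way from $E_J|_K$. Since $K$ has codimension $r$ in $Z$, interlacing of singular values gives

$$\dim Z_J\le\dim K_J+r. \tag{9}$$

If $|J|=k$ and $x\in K$, then $(E_Jx)(b)=\langle\mathbf 1,\Pi_FD_{(J,b)}x\rangle$, because $\mathbf 1\in F$. By (8), $\|E_Jx\|\le\sqrt N\epsilon\|x\|\le\epsilon_k\|x\|$. Hence $K_J=\{0\}$ and $\dim Z_J\le r$.

**Step 3: Approximate inclusions.** Let $|J|=j>k$ and $i\in J$, and write $J'=J\setminus\{i\}$. A unit vector $u\in K_J$ equals $E_Jx$ for some $x\in K$ with $\|x\|\le1/\epsilon_j$. Its slice at $w_i=b$ is $E_{J'}y$, where $y=D_{(\{i\},b)}x$.

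The matrix $D_{(\{i\},b)}$ is a sum of at most $N$ distinct matrices $D_a$, so (8) gives $\|\Pi_Fy\|\le\sqrt N\epsilon\|x\|$. Thus $\|E_{J'}\Pi_Fy\|\le N\epsilon\|x\|\le\epsilon_{j-1}\|x\|$. By the definition of $Z_{J'}$, the vector $E_{J'}\Pi_Zy$ is within $\epsilon_{j-1}\|x\|$ of $Z_{J'}$.

Each slice is therefore within $2\epsilon_{j-1}/\epsilon_j=2N^{-2}$ of $Z_{J'}$. Summing over $b$,

$$\operatorname{dist}\big(u,\ Z_{J'}\otimes\mathbb R^{\mathcal S_i}\big)^2\le4N^{-3}\le N^{-2}. \tag{10}$$

**Step 4: Entropy.** Suppose that $K_J\ne\{0\}$, and put $\omega=\Pi_{K_J}/\dim K_J$. Then $\operatorname{Ent}(J)=\log\dim K_J$. By (10), $\operatorname{tr}(\omega_{J'}\Pi_{Z_{J'}})\ge1-N^{-2}$, and in particular $Z_{J'}\neq\{0\}$.

The entropy of $\omega_{J'}$ is at most the Shannon entropy of its diagonal in any orthonormal basis. A basis adapted to $Z_{J'}$ gives

$$\operatorname{Ent}(J')\le\log2+\log\dim Z_{J'}+N^{-2}\log N\le\log(3\dim Z_{J'}).$$

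Let $\zeta_j=\max_{|J|=j}\dim Z_J$. By Step 2, (2) and (9),

$$\zeta_k\le r,\qquad\zeta_j\le r+(3\zeta_{j-1})^{j/(j-1)}\quad(k<j\le d).$$

Since $r$ is a nonnegative integer, induction yields $\zeta_j\le Cr^{j/k}$. Finally, $E_\tau=\mathrm{Id}$ and $\epsilon_d<1$, so $\zeta_d=z$. □

*Proof of Theorem 3.* **Step 1: Stability.** Put $F_0=\operatorname{span}(\mathbf 1)$ and $F_{j+1}=(PF_j)^\sharp$. We claim that every $g\in F_j$ equals $R_j\xi$ for some $\xi$ with $\|\xi\|\le(N^C/\sigma)^j\|g\|$. This is clear for $j=0$. For $g\in F_{j+1}$, Lemma 6 and $\|P^{-1}\|\le1/\sigma$ give $g=\sum_aD_aPf_a$, where $f_a\in F_j$ and $(\sum_a\|f_a\|^2)^{1/2}\le N^C\|g\|/\sigma$. The claim follows from (4) by induction.

The codimensions of these spaces satisfy $z_{j+1}\le z_j-cz_j^{k/d}$. As in the proof of Theorem 2, $z_\ell=0$ for $\ell=\lceil CN^{1-k/d}\rceil$. Since $\sigma\le1/N$, it follows that $s_N(R_\ell)\ge\sigma^{C\ell}$.

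The entries of $\pi$ are at least $\sigma$, so $s_N(P^*)\ge\sigma^2$. The same argument and (5) give $s_N(\Lambda_\ell)\ge\sigma^{C\ell}$. By Lemma 3, with $h=2\ell+1$,

$$\gamma_h(P,P')\ge\sigma^{C\ell}\|P-P'\|. \tag{11}$$

**Step 2: Tests.** For $T<2h$, the bound in the theorem exceeds $2\sqrt N$ once $C$ is large, and so it holds trivially. Let $T\ge2h$, and fix $P'\in\Theta_\sigma$ with $\|P'-P\|\ge\varepsilon$.

By (11), some block of $h$ records has probabilities under $P$ and $P'$ that differ by at least $\delta=2^{-dh}\sigma^{C\ell}\varepsilon$. The factor $2^{-dh}$ accounts for drawing its index sets. Let $X$ count the occurrences of this block in the sample. Its means under the two models differ by at least $T\delta/2$.

Under either model, the Doob martingale of $X$ with respect to $(W_t,\tau_t)_{t\le T}$ has increments bounded by $h+1/\sigma$. Indeed, at most $h$ blocks contain date $t$. For a block starting at $t+j$, the conditional probability changes by at most $(1-\sigma)^j$, because all transition probabilities are at least $\sigma$.

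By Azuma's inequality, the test that compares $X$ with the midpoint of its two means has both error probabilities at most

$$\exp\Big(-\frac{T\delta^2}{32(h+1/\sigma)^2}\Big)\le\exp(-T\varepsilon^2\sigma^{C\ell}).$$

Splitting according to the outcome of this test and changing measure,

$$\Pr\nolimits_P\big(L(P')\ge e^{-1}L(P)\big)\le\Pr\nolimits_P(\text{reject }P)+e\Pr\nolimits_{P'}(\text{accept }P)\le4\exp(-T\varepsilon^2\sigma^{C\ell}). \tag{12}$$

**Step 3: A net.** Partition $\Theta_\sigma$ according to the integers $\lfloor(T+2N)\log P'(w,w')\rfloor$, and choose one representative in each nonempty cell. There are at most $(2+(T+2N)\log(1/\sigma))^{N^2}$ cells. The logarithm of this number is at most $\sigma^{-C}\log T$.

Within a cell, corresponding entries differ by a factor of at most $e^{1/(T+2N)}$, so the cell has diameter at most $2\sqrt N/T$. By the Markov chain tree theorem, each stationary probability is a ratio of two homogeneous polynomials of degree $N-1$ in the entries, with nonnegative coefficients. Likelihoods within a cell therefore differ by a factor of at most $e$.

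In particular, the representative $P'$ of the cell of $\hat P_T$ satisfies $L(P')\ge e^{-1}L(P)$. A union bound in (12) gives

$$\Pr\nolimits_P\big(\|\hat P_T-P\|\ge\varepsilon+2\sqrt N/T\big)\le4\exp\big(\sigma^{-C}\log T-T\varepsilon^2\sigma^{C\ell}\big).$$

For $\varepsilon=\sigma^{-C'\ell}\sqrt{\log T/T}$, with $C'$ large enough depending only on $d$, this is at most $1/T$. Since $\ell\le CN^{1-k/d}$, the theorem follows. □

#### A.2.5 Proof of Theorem 4

**Step 1: Two hypotheses.** Apply Lemma 5 to $\mathcal F_k$. Then $2^{-d}n^{d-k}\le q+1\le N$. Put $\eta=8N\sigma$. Since $N\ge9$ and $\sigma\le N^{-3}$, we have $\eta\le\sigma^{1/3}$. Define

$$P_\theta=(1-\eta)U+\eta Q_\theta=U+2\sigma(M+\theta x^\top x),\qquad0\le\theta\le1/2.$$

These matrices lie in $\Theta_\sigma$, have the uniform stationary law, and satisfy $\|P_\theta-P_0\|=2\sigma\theta$.

**Step 2: Their divergence.** Generate the chain by restarting it from the uniform law with probability $1-\eta$ in each period, and applying $Q_\theta$ otherwise. Revealing the restart dates can only increase the Kullback–Leibler divergence between the laws of the data. Given these dates and the pattern, the runs between restarts are independent stationary $Q_\theta$-chains.

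By Lemma 5, a run with at most $q$ transitions contributes nothing to the divergence. A longer run contributes at most what it would under complete observation. By the chi-square bound, this is at most

$$\frac1N\sum_{w,w'}\frac{(\theta x_wx_{w'}/(4N))^2}{5/(8N)}=\frac{\theta^2}{10N^2}$$

per transition. A given transition belongs to such a run only if it lies in a block of $q+1$ consecutive transitions without a restart. This has probability at most $(q+1)\eta^{q+1}$. The total divergence is therefore at most $T\eta^{q+1}\theta^2$.

**Step 3: Conclusion.** Take $\theta=\frac12\min\{1,(T\eta^{q+1})^{-1/2}\}$. By Pinsker's inequality, the laws of the data under $P_0$ and $P_\theta$ are within $1/2$ in total variation.

The events $\{\|\tilde P_T-P_0\|<\sigma\theta\}$ and $\{\|\tilde P_T-P_\theta\|<\sigma\theta\}$ are disjoint. Under one of the two models, the error is thus at least $\sigma\theta$ with probability at least $1/4$. Finally,

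$$\eta^{-(q+1)/2}\ge\sigma^{-(q+1)/6}\ge\sigma^{-cN^{1-k/d}},$$

which gives the stated bound. □
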